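# Five Factors Can Force the Best–Hlouskova Portfolio Algorithm to Solve $2^{n-O(\sqrt n)}$ Subproblems

Claude

*Autonomous unpublished manuscript*

We study the algorithm of Best and Hlouskova for portfolio optimization with transaction costs. The model is mean-variance, with one riskless asset, $n$ risky assets, a budget constraint, and a common proportional cost rate. A nondegenerate run solves at most $2^{n+1}$ subproblems. We show that this bound is attained up to a subexponential factor even when the covariance matrix is diagonal plus rank five. Our examples need at least $2^{n-7\sqrt n}$ subproblems, although no bound on the holdings is ever active and the optimal portfolio trades only five risky assets. With one factor, among runs in which no bound is active and the riskless asset stays above its target, the worst case lies between $2^{\lfloor n/3\rfloor}$ and $(n+1)2^{n/2+1}$. The examples have polynomial encoding length but are badly scaled, and exact arithmetic is assumed.

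*Key words:* portfolio optimization; transaction costs; factor models; worst-case complexity

## 1. Introduction

An investor who pays for every trade often leaves most holdings alone. Best and Hlouskova (2005) turn this observation into an algorithm. It keeps some assets at their target values, optimizes over the others, and then releases the asset whose multiplier is most negative. They prove that the number of such subproblems is finite under a nondegeneracy assumption, and they express the running time in terms of it. They also give two reasons to expect it to be small. In their experiments it falls as transaction costs rise, and from a good starting point only a few assets should have to be released.

A third reason might be the structure of the covariance matrix. In practice this matrix often comes from a model with a few factors, such as that of Sharpe (1963). Introducing the factor exposures as variables then makes the objective separable. Separable convex quadratic programs with nonnegativity constraints and a fixed number of equations can be solved in linear time (Megiddo and Tamir 1993). For a diagonal covariance matrix, see Best and Hlouskova (2003).

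Exponential examples are known for related methods. Klee and Minty (1972) gave one for the simplex method, and De Loera et al. (2020) gave one for a variant of Wolfe's minimum-norm-point method. Disser and Mosis (2026) treat Wolfe's original rule and the Lawson–Hanson method, for which they obtain on the order of $2^{n/2}$ insertions with $n$ variables. In all these examples, the number of equations or least-squares terms that couple the variables grows linearly with $n$.

In this paper we show that five coupling terms can make the Best–Hlouskova algorithm examine $2^{n-O(\sqrt n)}$ of the $2^n$ sets of risky assets. Thus none of the three reasons above can lower the exponential growth rate of its worst case. The key idea is to let almost every asset be one bit of a binary counter, and to make all the bits share a mechanism of only $O(\sqrt n)$ assets that carries and resets.

Several of our tools are borrowed. Binary counters are a standard source of lower bounds (Friedmann 2009), and Fearnley and Savani (2015) schedule pivots through the magnitudes of reduced costs. Steering the largest-coefficient rule by rescaling variables goes back to Klee and Minty (1972). Disser and Mosis (2026) preserve a pivot sequence while replacing equations by a heavy quadratic penalty, and we do the same.

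We number the assets $0,1,\dots,n$ and write $x'$ for the transpose of $x$. Our model problem is

$$
\begin{aligned}
\text{minimize:}\quad & G(x)=-\mu'x+\tfrac12x'Cx+P\sum_{i=0}^n|x_i-\hat x_i|\\
\text{subject to:}\quad & x_0+\dots+x_n=1,\qquad 0\le x_i\le 1\quad(i=0,\dots,n).
\end{aligned}\tag{1.1}
$$

Here $P>0$ is the cost rate, and the target $\hat x$ satisfies $0<\hat x_i<1$. This is a case of Problem (4.1) of Best and Hlouskova (2005), with the purchase and sale variables eliminated. Asset $0$ is riskless, so its row and column of $C$ vanish. We call (1.1) an *$r$-factor problem* if the remaining block of $C$ is a positive diagonal matrix plus a positive semidefinite matrix of rank at most $r$.

In §2 we prove the upper bound and reduce the construction of examples to a problem with nonnegativity constraints only. Section 3 gives the five-factor examples, §4 treats one factor, and §5 concludes.

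## 2. An Upper Bound and a Reduction

For (1.1), the algorithm of Best and Hlouskova (2005) is as follows.

*Initialization.* Take a feasible $x^0$. Restrict asset $i$ to $x_i\ge\hat x_i$, $x_i=\hat x_i$, or $x_i\le\hat x_i$, according to the sign of $x_i^0-\hat x_i$.

*Step 1.* Solve (1.1) under the current restrictions. This is one *subproblem*, and its solution $x$ is an *iterate*. Let $\lambda$ be the budget multiplier, and put $g_i=(Cx-\mu)_i+\lambda$.

*Step 2.* Each asset at its target has a purchase multiplier $P+g_i$ and a sale multiplier $P-g_i$. Stop if none of these is negative. Otherwise fix all such assets at their targets, release the trade with the most negative multiplier, and return to Step 1.

**Definition 2.1.** A run is *interior* if every iterate satisfies $x_0>\hat x_0$ and $0<x_i<1$ for all $i$.

The iterates of an interior run are nondegenerate in the sense of Best and Hlouskova (2005): the active constraints have linearly independent gradients. Their Theorem 3.1 shows that $G$ decreases strictly along any run with nondegenerate iterates. Its finiteness argument allows three possibilities for each asset, but two suffice.

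**Theorem 2.1.** *A run with nondegenerate iterates solves at most $2^{n+1}$ subproblems. An interior run solves at most $2^n$.*

**Proof.** Let $x$ be an iterate and $I=\{i\mid x_i=\hat x_i\}$. Consider the feasible portfolios that agree with $\hat x$ on $I$. Those near $x$ are feasible for the current subproblem, so $x$ is a local minimizer of $G$ among them. By convexity it is a global one. Hence $I$ determines $G(x)$, and no set $I$ occurs twice. In an interior run, $0\notin I$. □

For the lower bounds we use an auxiliary problem

$$\min\{F(\xi)\mid \xi\in\Re^n,\ \xi\ge0\},\tag{2.1}$$

where $F$ is a strictly convex quadratic function with rational coefficients. We call the indices $j$ *columns* and the values $\xi_j$ *amounts*.

**Definition 2.2.** Let $\sigma_1,\dots,\sigma_n$ be positive rational weights. The *greedy run* has first iterate $\xi=0$. At an iterate with support $S$, it selects the column $j\notin S$ that maximizes $-\sigma_j\partial_jF(\xi)$, and it stops if no such number is positive. The next iterate minimizes $F$ over the nonnegative vectors supported in $S\cup\{j\}$.

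Each iterate is determined by its support, and $F$ decreases strictly, so the run is finite. No ties will occur in our selections.

**Lemma 2.1.** *Let the Hessian of $F$ be a positive diagonal matrix plus a positive semidefinite matrix of rank at most $r$. Suppose the greedy run has no ties, and let $P_0>0$ be rational. There are an $r$-factor problem and a starting point such that, for every $P\ge P_0$, the run of the algorithm is interior and its successive sets of traded risky assets are the supports of the greedy run. The data have encoding length polynomial in that of $F$, $\sigma$, and $P_0$.*

**Proof.** Put $\hat x_i=1/(2n+2)$ for all $i$. Let $x^0$ agree with $\hat x$, except that $x^0_0=\hat x_0+\frac12$. For constants $\kappa_1,\kappa_2>0$, set $\xi_j=\kappa_1\sigma_j(x_j-\hat x_j)$ for $j\ge1$, and define $\mu$ and $C$ by

$$-\mu'x+\tfrac12x'Cx=\kappa_2F(\xi)+\text{constant}.$$

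This is an $r$-factor problem with $\mu_0=0$.

All greedy iterates lie in the set $\{F\le F(0)\}$. This set lies in the ball about $0$ of radius $2\|\nabla F(0)\|/\delta$, where $\delta$ is the smallest entry of the diagonal part of the Hessian. We can therefore choose $\kappa_1$ and then $\kappa_2$, both of polynomial length, so that on this set

$$\sum_j\frac{|\xi_j|}{\kappa_1\sigma_j}\le\frac14,\qquad \kappa_1\kappa_2\sigma_j|\partial_jF|<2P_0\quad\text{for all }j.\tag{2.2}$$

Consider a subproblem that permits purchases of asset $0$ and of the risky assets in a set $J$, and no other trades. Its transaction cost is the constant $P/2$. It therefore minimizes $F$ over the nonnegative vectors supported in $J$, subject also to $x_0\ge\hat x_0$ and the bounds. By (2.2), the minimizer without these extra constraints satisfies them strictly.

Since asset $0$ is purchased, $\lambda=-P$. The purchase multiplier of a risky asset $j$ at its target is thus $\kappa_1\kappa_2\sigma_j\partial_jF$. Its sale multiplier is $2P$ minus this number, which is positive by (2.2). Step 2 consequently makes the greedy selection. The first subproblem has $J=\emptyset$, and the lemma follows by induction. □

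As in the experiments of Best and Hlouskova (2005), the target here sums to less than one. Every risky purchase replaces a riskless purchase, which is why the run does not depend on $P\ge P_0$.

**Lemma 2.2.** *Let some columns be called service columns and be listed in a fixed order. Let the weights of the other columns be given. The service weights can be chosen, with polynomial encoding length, so that:*

*(a) the greedy run selects the first service column with $\partial_jF<0$ whenever there is one;*

*(b) for every initial segment $J$ of the list, the run passes through the minimizer of $F$ over the nonnegative vectors supported in $J$.*

**Proof.** An iterate with support $S$ solves the linear system $\partial_jF=0$ $(j\in S)$, $\xi_j=0$ $(j\notin S)$. By Cramer's rule, there is a number $H$ of polynomial length such that all nonzero partial derivatives at all such points have modulus in $[1/H,H]$. Take $\Lambda$ larger than $H^2$ and than $H^2$ times every given weight. Give the service columns the weights $\Lambda,\Lambda^2,\dots$, starting from the end of the list. This proves (a).

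An iterate supported in $J$ that is not the minimizer in (b) has $\partial_jF<0$ for some $j\in J$. By (a), the next iterate is again supported in $J$. Since the run starts at $0$ and is finite, (b) follows. □

## 3. A Five-Factor Example

### 3.1. The Data

Fix integers $m\ge1$ and $t\ge3$. A *level* is a number $k=at+b$, with *group* $a\in\{0,\dots,m\}$ and *position* $b\in\{0,\dots,t-1\}$. Let

$$K=\{at+b\mid 1\le a\le m,\ 1\le b\le t-2\}.$$

The data depend on an integer $M$. All statements in §§3.1 and 3.2 are for sufficiently large $M$. The symbols $O$, $o$, and $\sim$ refer to $M\to\infty$ with $m$ and $t$ fixed. The appendix bounds the size of $M$.

There are five *prices*, $p=(z,u,v,w,y)'$. Each column $j$ has an affine *profit* $\pi_j(p)=c_j-q_j'p$, given in Table 3.1, where

$$\theta_a=M^{3(a+1)t-2},\qquad \psi_b=M^{b-5t}(u-M^{3b-1}v),$$

$$\phi_b=M^{-b}\quad(b\le t-2),\qquad \phi_{t-1}=M^{5t}.$$

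**Table 3.1. Columns and Their Profits**

| Column | Range | Profit |
|---|---|---|
| $\alpha_a$ | $0\le a\le m$ | $M^{3at-1}+M^{5at}u+M^{-at}w-z$ |
| $\gamma_a$ | $0\le a\le m$ | $2M^{-at}w-z$ |
| $\omega_a$ | $0\le a\le m$ | $M^{-2at}(1-z/\theta_a)-v$ |
| $h_b$ | $0\le b<t$ | $M^{3b}v-u$ |
| $s_b$ | $0\le b<t$ | $\phi_by+\psi_b-w$ |
| $\ell^-$ | | $-y$ |
| $\ell^+$ | | $y$ |
| $e_k$ | $k\in K$ | $M^{3k+1}-3M^{-k}y-z/M$ |

The columns $e_k$ are the *bits*, and we identify a subset of $K$ with its set of bits. Put $d_j=M^{3k+1}$ for $j=e_k$, and $d_j=0$ for all other columns. Let $Q$ be the matrix with columns $q_j$, and let $\rho=(1,1,0,0,0)'$. We shall apply §2 to

$$F_\tau(\xi)=\sum_j\Big(\tfrac12(d_j+\tau)\xi_j^2-c_j\xi_j\Big)+\frac1{2\tau}\|Q\xi-\rho\|^2\tag{3.1}$$

for a small $\tau>0$. Its Hessian is a positive diagonal matrix plus $Q'Q/\tau$, which has rank at most five.

The service columns are, in order,

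$$\ell^-,\ \gamma_m,\dots,\gamma_0,\ \ell^+,\ h_0,\ \omega_0,\dots,\omega_m,\ s_0,\dots,s_{t-1},\ \alpha_0 .$$

The others are *main* columns, with weights

$$\sigma(e_k)=M^{-5k-1},\qquad \sigma(h_b)=M^{1-5b},\qquad \sigma(\alpha_a)=M^{4-5(a+1)t}/a .$$

The *score* of a main column is its weight times its profit.

Informally, the columns $\alpha_a,h_b,\omega_a$ form a pointer to level $k=at+b$ by setting $z\sim M^{3k}$. The pointer climbs and removes each bit that it passes. When it reaches a missing bit, that bit enters and causes a shortage, which raises $y$ and sends the pointer back to group $0$. Because a level is represented by a pair, $O(m+t)$ columns serve about $mt$ bits.

We first analyze the limit $\tau=0$.

**Definition 3.1.** A set $S$ of columns is a *state* if the system

$$\pi_j(p)=d_j\xi_j\ \ (j\in S),\qquad \xi_j=0\ \ (j\notin S),\qquad Q\xi=\rho\tag{3.2}$$

has a unique solution $(\xi,p)$, and $\xi_j>0$ for all $j\in S$. Profits at $S$ are evaluated at this $p$. A column outside $S$ is *idle* if its profit is negative, or if it is one of $\ell^\pm$ and the other belongs to $S$.

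**Definition 3.2.** A state $S$ *selects* a column $j\notin S$ if $j$ has positive profit and either

(i) $j$ is a service column and all earlier service columns outside $S$ are idle; or

(ii) all service columns outside $S$ are idle, and $j$ has a strictly larger score than every other main column outside $S$.

In that case $S$ *moves* to a state $\tilde S\subseteq S\cup\{j\}$ if every column of $(S\cup\{j\})\setminus\tilde S$ has negative profit at $\tilde S$. We say that these columns *leave*.

### 3.2. The Sequence of States

Written out, the equations $Q\xi=\rho$ are

$$\sum_a\Big(\xi(\alpha_a)+\xi(\gamma_a)+\frac{M^{-2at}}{\theta_a}\xi(\omega_a)\Big)+\frac1M\sum_k\xi(e_k)=1,\tag{3.3}$$

$$\sum_b\xi(h_b)=1+\sum_aM^{5at}\xi(\alpha_a)+\sum_bM^{b-5t}\xi(s_b),\tag{3.4}$$

$$\sum_a\xi(\omega_a)=\sum_bM^{3b}\xi(h_b)-\sum_bM^{4b-1-5t}\xi(s_b),\tag{3.5}$$

$$\sum_b\xi(s_b)=\sum_aM^{-at}\big(\xi(\alpha_a)+2\xi(\gamma_a)\big),\tag{3.6}$$

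$$\xi(\ell^-)-\xi(\ell^+)=\sum_b\phi_b\xi(s_b)-3\sum_kM^{-k}\xi(e_k).\tag{3.7}$$

We call the two terms on the right of (3.7) the *supply* and the *demand*. For a bit $e_j$,

$$\pi(e_j)/M^{3j+1}=1-3M^{-4j-1}y-M^{-3j-2}z,\tag{3.8}$$

and this number is its amount if it belongs to $S$.

Every state below contains exactly one $h$ column and one $\omega$ column. The next lemma eliminates them.

**Lemma 3.1.** *Let $h_b$ and $\omega_a$ be the only columns of their kinds in $S$. Put $\zeta=1-z/\theta_a$ and $\Gamma_i=M^{5(i-a)t+3b+2-3t}$. Then (3.2) implies the following.*

*(a) We have $v=M^{-2at}\zeta$ and $u=M^{3b}v$, so $\pi(h_i)=(M^{3i}-M^{3b})v$. Each $\psi_i$ is $\zeta$ times a coefficient of modulus at most $M^{-t-4}$. If $\zeta>0$, then $0<\psi_0<\dots<\psi_b$, and $\psi_i<0$ for $i>b$.*

*(b) If $\alpha_a\in S$, then $(1+o(1))z=(1+o(1))M^{3(at+b)}+M^{-at}w$.*

*(c) Eliminating $\xi(h_b)$ and $\xi(\omega_a)$ from (3.3)–(3.5) gives*

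$$\sum_i\big((1+\Gamma_i)\xi(\alpha_i)+\xi(\gamma_i)\big)=1+\delta,\tag{3.9}$$

*where $\delta$ is affine in the amounts of the bits and the $s$ columns, with all coefficients, including the constant, $o(1)$. If the $\alpha$ amounts are nonnegative and the $s$ amounts are $O(1)$, then $\xi(h_b)$ and $\xi(\omega_a)$ are positive.*

**Proof.** The columns $\omega_a$ and $h_b$ have profit zero, which gives $v$ and $u$. The rest of (a) follows from $\psi_i=M^{i-5t}(M^{3b}-M^{3i-1})v$.

The equation $\pi(\alpha_a)=0$ reads

$$(1+\Gamma_a)z=M^{3at-1}+M^{3(at+b)}+M^{-at}w,$$

and $\Gamma_a\le1/M$. This proves (b).

For (c), substitute (3.4) into (3.5) and the result into (3.3), using $M^{3b-2at}/\theta_a\le1/M$. Under the stated conditions, (3.4) and (3.5) make both eliminated amounts at least $1-o(1)$. □

The last sentence of (c) applies to every state below, and we do not repeat it.

Let $k=at+b$, and let $T\subseteq K$ have no element below $k$. Define

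$$R(k,T)=\{\alpha_a,h_b,\omega_a,s_b,\ell\}\cup T,\qquad R^*(k,T)=\{\alpha_a,h_b,\omega_a,s_{b-1},\ell^-\}\cup T.$$

Here $s_{-1}$ means $s_{t-1}$. The column $\ell$ is $\ell^+$ if $k\in T$, and $\ell^-$ otherwise.

**Lemma 3.2.** *Both sets are states. In both, the following columns have negative profit: every $\gamma_i$, $\alpha_i$ for $i<a$, $h_i$ for $i<b$, $\omega_i$ for $i\ne a$, and $e_j$ for $j<k$. The state $R^*(k,T)$ selects $s_b$. At $R(k,T)$, every $s_i$ with $i\ne b$ has negative profit, and the selected column is*

*(i) $e_k$, if $k\in K\setminus T$;*

*(ii) $h_{b+1}$, if $k\notin K\setminus T$ and $b<t-1$;*

*(iii) $\alpha_{a+1}$, if $b=t-1$ and $a<m$.*

*At the last level, every column outside $R(k,T)$ is idle.*

**Proof.** Let $s_i$ be the $s$ column present. Then $y=0$ and $w=\psi_i=o(1)\zeta$. Lemma 3.1(a) and (b) determine the prices:

$$z\sim M^{3k},\qquad \zeta\sim1,\qquad v\sim M^{-2at},\qquad u\sim M^{3b-2at},\qquad w=o(1).$$

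Expression (3.8) is negative for $j<k$ and is $\sim1$ for $j\ge k$. Equations (3.6) and (3.9) give $\xi(\alpha_a)\sim1$ and $\xi(s_i)\sim M^{-at}$.

The demand is $\sim3M^{-k}$ if $k\in T$, and $O(M^{-k-1})$ otherwise. The supply in $R^*$ is at least $(1-o(1))M^{1-k}$. The supply in $R$ is $\sim M^{-k}$ if $b\le t-2$, and is larger if $b=t-1$. Hence (3.7) gives the prescribed column $\ell^\pm$ a positive amount, and both sets are states.

The profits of every $\gamma_i$, and of $\alpha_i$ with $i<a$, are $\sim-z$. The assertion for $h_i$ follows from $v>0$. For $\omega_i$, use $z/\theta_i\to\infty$ when $i<a$, and $M^{-2it}=o(v)$ when $i>a$. The profit of $s_j$ is $\psi_j-w$, so Lemma 3.1(a) gives the assertions about the $s$ columns and the selection at $R^*$.

All service columns outside $R(k,T)$ are now known to be idle. The main columns outside it with positive profit have the following scores:

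$$
\begin{aligned}
e_j\ (j\ge k,\ j\notin T):&\quad \sim M^{-2j},\\
h_i\ (i>b):&\quad \sim M^{1-2(at+i)},\\
\alpha_i\ (i>a):&\quad \sim M^{-2k-1-5(t-1-b)}/i .
\end{aligned}
$$

Comparing them gives (i)–(iii). At the last level there are no such columns. □

**Lemma 3.3.** *A sequence of moves leads from $R^*(k,T)$ to $R(k,T)$.*

**Proof.** If $k\notin T$, this is one move by Lemma 3.2. Suppose $k\in T$, so that $1\le b\le t-2$. Consider

$$S_0=\{\alpha_a,h_b,\omega_a,s_{b-1},s_b\}\cup T.$$

Here $y=(\psi_b-\psi_{b-1})/(\phi_{b-1}-\phi_b)$ and $w=\phi_by+\psi_b$. Both are $o(1)\zeta$. By Lemma 3.1, $z\sim M^{3k}$, $\zeta\sim1$, and $y>0$. The bits of $T$ have amounts $\sim1$. Equations (3.6) and (3.7) become

$$\xi(s_{b-1})+\xi(s_b)=M^{-at}\xi(\alpha_a),\qquad M\xi(s_{b-1})+\xi(s_b)\sim3M^{-at}.$$

With (3.9), they give $\xi(\alpha_a)\sim1$, $\xi(s_{b-1})\sim2M^{-at-1}$, and $\xi(s_b)\sim M^{-at}$. Thus $S_0$ is a state.

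Since $y>0$, the state $R^*(k,T)$ moves to $S_0$, with $\ell^-$ leaving. At $S_0$, the column $\ell^-$ and all $\gamma_i$ have negative profit, so $\ell^+$ is selected. By Lemma 3.2, $S_0$ moves to $R(k,T)$, with $s_{b-1}$ leaving. □

In the next three states neither of $\ell^\pm$ is present, and the lowest bit must absorb the supply.

**Lemma 3.4.** *Let $T\subseteq K$ have least element $k=at+b$, and write $\eta=M^{-k}y$. The following sets are states, with $\zeta\sim1$ and the prices shown:*

$$
\begin{aligned}
S_1&=\{\alpha_a,h_{b+1},\omega_a,s_b\}\cup T, && \eta\sim-\tfrac13M^{3k+2};\\
S_2&=\{\alpha_a,h_b,\omega_a,s_b\}\cup T, && \eta\sim\tfrac29M^{3k+1},\quad z\sim\eta;\\
S_3&=\{\gamma_a,h_b,\omega_a,s_b\}\cup T, && \eta\sim\tfrac19M^{3k+1},\quad z\sim2\eta.
\end{aligned}
$$

*In each of them, $M^{-at}w=\eta+o(1)$.*

**Proof.** Set (3.7) aside, and treat $\chi=\xi(e_k)$ as a parameter. The equations for $s_b$ and $e_k$ give

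$$M^{-at}w=\eta+o(1)\zeta,\qquad 3\eta=(1-\chi)M^{3k+1}-z/M.$$

The equation for $\alpha_a$ or $\gamma_a$ gives

$$(1+o(1))z=\begin{cases}(1+o(1))M^{3k+3}+\eta,&\text{in }S_1,\\ (1+o(1))M^{3k}+\eta,&\text{in }S_2,\\ 2\eta+o(1),&\text{in }S_3.\end{cases}$$

These equations determine the prices as affine functions of $\chi$. Equations (3.8), (3.6), and (3.9) then determine the amounts in the same way.

For $0\le\chi\le1$ we have $z=O(M^{3k+3})$ and $\eta=O(M^{3k+2})$. Since $b\le t-2$, it follows that $\zeta\sim1$. By (3.8), the bits of $T$ above $k$ have amounts $\sim1$. The amount of $\alpha_a$ or $\gamma_a$ is $\sim1$. The supply is therefore $\sim\nu M^{-k}$, where $\nu=1$ in $S_1$ and $S_2$, and $\nu=2$ in $S_3$.

The right side of (3.7) is affine in $\chi$, and on $[0,1]$ it equals $M^{-k}(\nu-3\chi+o(1))$. It has a unique zero, $\chi\sim\nu/3$. Substitution gives the stated prices. □

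We can now describe the two operations of the pointer.

**Lemma 3.5.** *If $k\notin K\setminus T$ and $k$ is not the last level, a sequence of moves leads from $R(k,T)$ to $R(k+1,T\setminus\{k\})$.*

**Proof.** By Lemma 3.3, it suffices to reach $R^*(k+1,T\setminus\{k\})$. The first selection is given by Lemma 3.2.

*Case 1: $k\notin K$ and $b<t-1$.* The column $h_{b+1}$ enters and $h_b$ leaves. This is a move to $R^*(k+1,T)$ by Lemma 3.2.

*Case 2: $k\in T$.* The column $h_{b+1}$ enters, and we move to $S_1$. Indeed, $v>0$ and $y<0$ there, so $h_b$ and $\ell^+$ have negative profit. The state $S_1$ selects $\ell^-$. It moves to $R^*(k+1,T\setminus\{k\})$, where $e_k$ has negative profit by Lemma 3.2.

*Case 3: $b=t-1$.* All elements of $T$ exceed $(a+1)t$. For $i\in\{0,t-1\}$, consider

$$W_i=\{\alpha_{a+1},h_i,\omega_a,s_{t-1},\ell^-\}\cup T,$$

and let $\Gamma=M^{2t+3i+2}$, the value of $\Gamma_{a+1}$ for this set. We have $y=0$ and $w=o(1)\zeta$. Dividing the equation $\pi(\alpha_{a+1})=0$ by $\theta_a$ gives

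$$1-\zeta=M+(\Gamma+o(1))\zeta .$$

Hence $\zeta\sim-M/\Gamma$. It follows that $z\sim\theta_a$, that $u$ and $v$ are negative, and that $v=o(M^{-2at})$.

The bits of $T$ have amounts $\sim1$. By (3.6) and (3.9), $\xi(\alpha_{a+1})\sim1/\Gamma\ge M^{1-5t}$. The supply is thus at least $(1-o(1))M^{1-(a+1)t}$, which exceeds the demand. So both sets $W_i$ are states, and every $\gamma$ column has negative profit in them.

At $W_{t-1}$, the profit of $\alpha_a$ is at most $M^{3at-1}+o(1)-z<0$. Therefore $R(k,T)$ moves to $W_{t-1}$. Since $v<0$ in both $W_{t-1}$ and $W_0$, the former selects $h_0$ and moves to the latter, with $h_{t-1}$ leaving.

At $W_0$, the columns $\omega_j$ with $j<a$ have negative profit, because $z/\theta_j\to\infty$ and $v=o(M^{-2jt})$. The profit of $\omega_{a+1}$ is positive, so it is selected. By Lemma 3.2, $W_0$ moves to $R^*(k+1,T)$, with $\omega_a$ leaving. □

**Lemma 3.6.** *If $k=at+b\in K\setminus T$, a sequence of moves leads from $R(k,T)$ to $R(b,T\cup\{k\})$.*

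**Proof.** Put $U=T\cup\{k\}$, and form $S_2$ and $S_3$ with the set $U$. The state $R(k,T)$ selects $e_k$. It moves to $S_2$, with $\ell^-$ leaving, since $y>0$ there.

In both $S_2$ and $S_3$, the column $\ell^-$ has negative profit and

$$\pi(\gamma_i)=2M^{(a-i)t}(\eta+o(1))-z.$$

By Lemma 3.4, this is negative for $i>a$. It is positive for $i=a$ at $S_2$, and for $i=a-1$ at $S_3$. Moreover, at $S_3$,

$$\pi(\alpha_a)=O(M^{3k})+\eta-z\sim-\eta<0.$$

Thus $S_2$ moves to $S_3$, and $S_3$ selects $\gamma_{a-1}$.

In $S_4=S_3\cup\{\gamma_{a-1}\}$, the two $\gamma$ columns force $z=w=0$. Hence $\zeta=1$, and $y=-M^b\psi_b$ is negative and $o(1)$. The bits of $U$ have amounts $\sim1$, so (3.7) gives $\xi(s_b)\sim3M^{-at}$. By (3.9) and (3.6),

$$\xi(\gamma_a)+\xi(\gamma_{a-1})\sim1,\qquad \xi(\gamma_a)+M^t\xi(\gamma_{a-1})\sim\tfrac32 .$$

Both amounts are positive. So $S_4$ is a state, $S_3$ moves to it, and it selects $\ell^-$.

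Finally, for $0\le i<a$ and $j\in\{0,a\}$, consider

$$Z_{ij}=\{\gamma_i,h_b,\omega_j,s_b,\ell^-\}\cup U.$$

Here $y=0$, $w=\psi_b=o(1)\zeta$, and $z=2M^{-it}w$. Thus $z=o(1)$, $\zeta\sim1$, and $w>0$. The column $\gamma_i$ and the bits of $U$ have amounts $\sim1$. The supply is $\sim2M^{-it-b}\ge2M^{t-k}$, which exceeds the demand. Hence $Z_{ij}$ is a state.

Since $w>0$, a $\gamma$ column has negative profit at $Z_{ij}$ if its index exceeds $i$, and positive profit if its index is below $i$. We obtain the moves

$$S_4\to Z_{a-1,a}\to Z_{a-2,a}\to\dots\to Z_{0a}.$$

At $Z_{0a}$, the profit of $h_0$ is negative because $b\ge1$, and the profit of $\omega_0$ is $\sim1$. So $\omega_0$ is selected. At $Z_{00}$ we have $v\sim1$. There $h_0$ and all absent $\gamma$, $\omega$, and $s$ columns have negative profit, whereas $\pi(\alpha_0)\sim M^{3b}$. Therefore $Z_{0a}$ moves to $Z_{00}$, which selects $\alpha_0$. By Lemma 3.2, $Z_{00}$ moves to $R(b,U)$, with $\gamma_0$ leaving. □

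**Example 3.1.** Let $m=1$ and $t=3$, so that $e_4$ is the only bit. From $R(0,\emptyset)$, the pointer climbs to level $4$ by selecting
$$h_1,s_1;\quad h_2,s_2;\quad \alpha_1,h_0,\omega_1,s_0;\quad h_1,s_1.$$
The selections $e_4,\gamma_1,\gamma_0,\ell^-,\omega_0,\alpha_0$ then lead to $R(1,\{4\})$. The second climb selects
$$h_2,s_2;\quad \alpha_1,h_0,\omega_1,s_0;\quad h_1,s_1,\ell^+;\quad h_2,\ell^-,s_2.$$
It removes $e_4$ and ends at $R(5,\emptyset)$.

### 3.3. The Lower Bound

**Theorem 3.1.** *Let $n\ge19$, and let $P_0>0$ be rational. There are data $\mu,C,\hat x$ of a five-factor problem (1.1) and a starting point $x^0$, of encoding length polynomial in $n$ and in the length of $P_0$, such that for every $P\ge P_0$:*

*(a) the run of the algorithm is interior and solves at least $2^{n-7\sqrt n}$ subproblems;*

*(b) every risky asset is at its target in $x^0$, and all but five are at their targets in the optimal solution.*

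**Proof.** Take $t=\lfloor\sqrt{n-3}\rfloor-1$ and $m=t-1$. Table 3.1 then has $(t+1)^2+3\le n$ columns. Bring their number to $n$ by adding main columns of weight $1$ with constant profit $-1$ and $d_j=0$. These are never selected. Since $n\le(t+2)^2+2$ and $|K|=(t-1)(t-2)$,

$$n-|K|\le7t+4\le7\sqrt n.\tag{3.10}$$

Consider a state $R(b,T)$ with $b<t$. Suppose $T\ne K$, and let $k$ be the least element of $K\setminus T$. Repeated use of Lemma 3.5 leads to level $k$ and removes the elements of $T$ below $k$. Lemma 3.6 then inserts $k$ and returns to group $0$. If $T$ is read as a binary number, this adds one to it.

Starting from $R(0,\emptyset)$, the moves therefore visit all $2^{|K|}$ sets $T$. When $T=K$, Lemma 3.5 leads to the last level with no bits present. That state has five columns, and all other columns are idle.

We now pass to $\tau>0$. For each state $S$ in this finite sequence, replace (3.2) by

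$$\pi_j(p)=(d_j+\tau)\xi_j\ \ (j\in S),\qquad \xi_j=0\ \ (j\notin S),\qquad Q\xi-\rho=\tau p.\tag{3.11}$$

This square system is nonsingular at $\tau=0$, so its solution is continuous there. For small $\tau>0$, all strict inequalities in Definitions 3.1 and 3.2 persist. If one of $\ell^\pm$ belongs to $S$, its profit is now $\tau\xi_j>0$, and the other has negative profit. Thus every idle column has negative profit. Fix such a $\tau$.

At the solution of (3.11), differentiation of (3.1) gives

$$-\partial_jF_\tau(\xi)=\pi_j(p)-(d_j+\tau)\xi_j\quad\text{for all }j.$$

Suppose $S$ selects $j$ and moves to $\tilde S$. The solution for $\tilde S$ then satisfies the Karush–Kuhn–Tucker conditions for minimizing $F_\tau$ over the nonnegative vectors supported in $S\cup\{j\}$. By strict convexity it is the unique minimizer.

Choose the service weights by Lemma 2.2. The state $R(0,\emptyset)$ consists of service columns, and all other service columns have negative profit there. Its solution is therefore the minimizer over the service columns, and by Lemma 2.2(b) the greedy run reaches it. From then on, by Lemma 2.2(a) and Definition 3.2, the greedy run makes exactly the moves found above. It has no ties, has at least $2^{|K|}$ iterates, and ends with a support of size five.

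By Lemma A.1, $M$ and $\tau$ can be chosen with polynomial length. Lemma 2.1 and (3.10) finish the proof. □

**Corollary 3.1.** *For every $r\ge5$, the largest number of subproblems in a run with nondegenerate iterates on an $r$-factor problem lies between $2^{n-7\sqrt n}$ and $2^{n+1}$, for all $n\ge19$.*

**Proof.** Combine Theorems 2.1 and 3.1. □

## 4. The Single-Factor Model

One factor is enough for exponential growth. For interior runs, however, it is not enough for the growth rate of Theorem 3.1.

**Theorem 4.1.** *(a) An interior run on a one-factor problem solves at most $(n+1)2^{n/2+1}$ subproblems.*

*(b) For $n\ge3$, there is a one-factor problem, of encoding length polynomial in $n$, with an interior run that solves at least $2^{\lfloor n/3\rfloor}$ subproblems.*

**Proof.** (a) Write the risky block of $C$ as $D+\beta\beta'$, and put $y=\sum_{i\ge1}\beta_ix_i$. In an interior run, $\lambda=\mu_0-P$ is constant. Define the profits of buying and selling asset $i$ as

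$$\pi_i^\pm(y)=\pm(\mu_i-\lambda-D_{ii}\hat x_i-\beta_iy)-P.$$

At an iterate, a permitted trade has size $\max\{\pi_i^\pm(y),0\}/D_{ii}$. Only a trade with positive profit can be released. If $\beta_i=0$, its release changes neither $y$ nor any other risky trade, and the asset never returns to its target.

If $\beta_i\ne0$, one of the two trades raises $y$ and has positive profit exactly when $y$ is below a threshold. Call it the *up-trade*. The other, the *down-trade*, lowers $y$ and has positive profit exactly when $y$ is above a threshold. The second threshold is the larger, since $\pi_i^++\pi_i^-<0$.

Substituting the trade sizes into $y-\sum_i\beta_ix_i$ gives a strictly increasing function of $y$, whose zero belongs to the current iterate. Releasing an up-trade with threshold $\theta>y$ makes this function negative at the current $y$ and leaves it positive at $\theta$. The new value of $y$ thus lies in $(y,\theta)$, and only up-trades with thresholds below $\theta$ are dropped. Down-trades behave symmetrically.

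Let $c$ be a median of the up-trade thresholds. Call an up-trade *outer* if its threshold exceeds $c$, and a down-trade *outer* if its threshold is below $c$. There are at most $n/2$ outer trades of each kind.

Read the outer up-trades in use as a binary number, with larger thresholds more significant. This number increases when an outer up-trade is released, and otherwise does not change. The symmetric statement holds for outer down-trades. Hence there are at most $2(2^{n/2}-1)$ outer releases.

Any other release of an up-trade begins and ends with $y<c$. Any other release of a down-trade begins and ends with $y>c$. So a stretch without outer releases contains at most one of these two kinds. Along it $y$ is monotone, and no asset is released twice. There are at most $2^{n/2+1}$ such stretches, each with at most $n+1$ iterates. This proves (a).

(b) Let $m=\lfloor n/3\rfloor$ and $M=3m+3$. For $k=1,\dots,m$, take columns $f_k,e_k^+,e_k^-$ with thresholds $M^{2k-1},M^{2k},-M^{2k}$, respectively. Let $\theta_j$ be the threshold of column $j$, let $\varepsilon_j$ be its sign, and put $\Theta=\sum_kM^{2k-1}$. Define

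$$F(\xi)=\tfrac12\|\xi\|^2-\sum_j|\theta_j|\xi_j+\tfrac12y^2,\qquad y=\sum_j\varepsilon_j\xi_j-\Theta.$$

Any remaining columns contribute $\frac12\xi_j^2+\xi_j$ and are never selected.

We have $-\partial_jF=\varepsilon_j(\theta_j-y)-\xi_j$. The stationary point on a support $S$ therefore has $\xi_j=\varepsilon_j(\theta_j-y)$ for $j\in S$, with

$$y=\frac{\sum_{j\in S}\theta_j-\Theta}{|S|+1}.\tag{4.1}$$

Apply Lemma 2.2 with the order $f_m,\dots,f_1,e_1^+,e_1^-,\dots,e_m^+,e_m^-$. For $T\subseteq\{1,\dots,m\}$, let $S(T)$ contain all $f_k$ and the pairs $e_k^\pm$ with $k\in T$. There $y=0$ and all amounts are positive. By Lemma 2.2(b), the greedy run reaches $S(\emptyset)$.

At $S(T)$, let $k$ be the least index not in $T$. The run selects $e_k^+$. Add it, and delete $f_1,\dots,f_k$ and $e_1^+,\dots,e_{k-1}^+$. Then (4.1) gives $M^{2k-1}<y<M^{2k}$. The retained columns have positive amounts and the deleted ones have $\partial_jF>0$, so this is the next iterate.

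The run now selects $e_k^-$. Add it, and delete $e_1^-,\dots,e_{k-1}^-$. Then (4.1) gives $-M^{2k}<y<-M^{2k-2}$, so this is again the next iterate.

Finally, $f_k,\dots,f_1$ enter in turn. No column leaves, because $y$ stays in $(-M^{2k},0]$. The run has reached $S(\tilde T)$, where $\tilde T$ is the binary successor of $T$. It therefore has at least $2^m$ iterates, and Lemma 2.1 gives (b). □

## 5. Conclusion

We have determined the worst-case number of subproblems of the Best–Hlouskova algorithm on (1.1), for nondegenerate runs, up to a factor $2^{O(\sqrt n)}$. The growth rate is $2$ per asset. It is already reached with five factors, no active bounds, an arbitrarily high cost rate, and an optimal solution that trades five risky assets. With one factor, the growth rate of interior runs lies between $2^{1/3}$ and $2^{1/2}$.

The examples rely on the most-negative-multiplier rule and on data of very different magnitudes. They do not conflict with the good behavior that Best and Hlouskova (2005) observed on random problems. We have not determined the exact growth rates for one to four factors, or whether the loss of order $\sqrt n$ in the exponent is necessary with five.

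## Appendix

The proof of Theorem 3.1 takes $M$ sufficiently large and then $\tau$ sufficiently small. The run has exponentially many states, but one bound of polynomial length serves for all of them.

**Lemma A.1.** *In the proof of Theorem 3.1, $M$ and $\tau$ can be chosen with encoding length polynomial in $n$.*

**Proof.** We use Cauchy's bound: if a nonzero polynomial has integer coefficients of modulus at most $H$, then its nonzero roots have modulus between $1/(1+H)$ and $1+H$.

System (3.2) has at most $n+5$ unknowns. Each nonzero coefficient is an integer of modulus at most $3$ times a power of $M$ whose exponent has modulus $O(n)$. Consider its determinant, the amounts, the profits, and the differences of two scores. By Cramer's rule, each is a quotient of polynomials in $M$ whose integer coefficients have length polynomial in $n$, uniformly in $S$.

Each requirement in §3.2 asks that one of these quantities be nonzero or have a specified sign, and holds for all large $M$. By Cauchy's bound, all the requirements hold once $M$ exceeds a single integer of polynomial length.

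Fix such an $M$. The data in Table 3.1 are then rational numbers of polynomial length. The corresponding quantities for (3.11) are quotients of polynomials in $\tau$ with integer coefficients of polynomial length, again uniformly in $S$. By Cauchy's bound, their signs are constant on an interval $(0,\tau_0]$ with $\tau_0$ of polynomial length. Take $\tau=\tau_0$. □
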